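# How Many Warm Starts Must Be Stored? Tight Bounds Against the Best Offline Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver facing a stream of related instances runs faster when it starts from a nearby earlier solution, but it can store only a few solutions. We study an online learner that stores $m$ past solutions in an arbitrary metric space and pays, on each of $T$ days, the distance from the new solution to the nearest stored one. We compare it with the best clairvoyant policy that has $k\le m$ slots and obeys the same rules. Earlier guarantees for warm starts are against predictions that are fixed or pay to move, and we show that exponentially many of these can be needed to match this benchmark.

Let $\Delta=m-k+1$ and $H=\min\{m,\log_2T\}$. We give a deterministic eviction rule that knows neither $k$ nor $T$ and has competitive ratio $O(1+kH/\Delta)$. For $T\ge m^8$, lower bounds on the real line show that this order is optimal *(i)* among randomized algorithms when $m\ge 2k$, and *(ii)* among deterministic algorithms when $\Delta\ge\ln H$. Thus $\Theta(k\log T)$ slots are necessary and sufficient for a ratio independent of $k$. Over unbounded horizons, the ratio is $\Theta(k)$ for every fixed $m\ge2k$, and the deterministic ratio for $m=k$ is $k^2$ up to a factor $O(\log k)$.

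## 1 INTRODUCTION

Many algorithms accept a guess of the solution and run in time proportional to its error. Such bounds are known for bipartite matching (Dinitz et al., 2021) and maximum flow (Davies et al., 2023), and they are standard in convex optimization. When instances arrive one after another, earlier solutions are the natural guesses. Solutions can be large, so the learner has to decide which of them to keep.

The theory of learning warm starts has measured the learner against one fixed prediction (Khodak et al., 2022), or against $k$ predictions that pay for the distance they move (Blum and Srinivas, 2025). A real store of solutions pays no such price. It can delete a solution in one part of the space and use the slot in another. This leaves a basic question open: *how much memory does an online learner need in order to compete with the best possible use of $k$ slots?*

In our model, day $t$ brings a solution $s_t$ in a metric space. The learner pays the distance from $s_t$ to the closest of its at most $m$ stored solutions. It may then store $s_t$ and delete anything. The benchmark follows the same rules with $k$ slots, but knows the future. In a uniform metric this is paging with optional admission, and the classical deterministic ratio for paging is $1+(k-1)/(m-k+1)$ (Sleator and Tarjan, 1985). We ask what happens in general metrics.

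**Example Application:** A service repeatedly fits smooth convex models for a changing population of clients. Accelerated gradient descent has an iteration bound linear in the distance from the initial point to the optimum. The service keeps $m$ checkpoints and starts one worker from each, so its latency is governed by the nearest checkpoint. A client's optimum may drift, split into several variants, or return to an old value. The service must choose which checkpoints to delete without knowing which will be useful.

We show that geometry multiplies the excess $k/(m-k+1)$ of paging by $\min\{m,\log T\}$. This determines the deterministic ratio up to a constant whenever the learner has logarithmically many spare slots, and up to a logarithmic factor otherwise.

## 2 MAIN CONTRIBUTIONS

Throughout, $m\ge k\ge1$, $T\ge2$, and
$$\Delta=m-k+1,\qquad H=\min\{m,\log_2T\}.$$

### 2.1 Algorithmic: A Parameter-Free Eviction Rule

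We propose Age-based Cache Thinning (ACT). It remembers the past at a resolution proportional to its age, measured on a clock that runs only when the cache overflows. ACT is deterministic, evaluates at most $m$ distances per day, and takes only $m$ as input. Its ratio is $O(1+kH/\Delta)$ in every metric space, for all $k\le m$ and all $T$ simultaneously. The bound does not depend on dimension, diameter or aspect ratio.

### 2.2 Theoretical: Matching Lower Bounds

Our lower bounds hold on the real line, even if the learner remembers everything and may choose any $m$ points each day. For $T\ge m^8$ they give the following picture.

| Memory | Algorithms | Optimal ratio |
|---|---|---|
| $m\ge2k$ | deterministic or randomized | $\Theta\big(1+\min\{k,\frac km\log T\}\big)$ |
| $k+\ln H\le m\le2k$ | deterministic | $\Theta\big(\frac k\Delta\min\{k,\log T\}\big)$ |
| $m=k\ge2$, unbounded $T$ | deterministic | between $\Omega(k^2/\log k)$ and $O(k^2)$ |

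The factor $H$ arises because the benchmark pays for a drifting sequence only once, yet can keep points from it at many scales. A learner that does not know which points matter pays at each scale. An analysis that treats the scales separately gives the factor $\log T$. The main step in the upper bound is to cap this loss at $m$, however many scales there are.

## 3 RELATED WORK

Blum and Srinivas (2025) is the closest work on warm starts. They compete with $k$ moving predictions and charge the learner for the total work of all its threads. Their ratio is $O(k^4\ln^2k)$, or $O(k^2)$ through a reduction to the $k$-server problem if bookkeeping is free. Dinitz et al. (2022) study portfolios of predictions. We isolate the cost of limited memory, so both the learner and the benchmark pay for the nearest stored point.

The $k$-server problem (Manasse et al., 1990) admits deterministic ratio $2k-1$ (Koutsoupias and Papadimitriou, 1995), and a recent preprint gives randomized ratio $O(\log^2k)$ (OpenAI, 2026). Coester et al. (2026) study online clustering with movement costs. Guarantees against moving points do not transfer to our setting. By Proposition 1, fewer than $2^{k-1}$ moving points can be arbitrarily more expensive than a cache with $k$ slots.

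Free copying of servers appears in the checkpointing problem of Bern et al. (1994), where motion is along a line in one direction only. Similarity caching (Chierichetti et al., 2009) counts a request as a hit when it is within a fixed distance of the cache. The dynamic servers problem (Charikar et al., 1998) charges rent for a variable number of servers. For our problem in symmetric metrics, we know of no earlier upper bound and of no lower bound beyond paging.

We use several known ideas. Aging all cached items until one can be evicted comes from GreedyDual (Young, 1994). Merging at geometrically growing radii comes from incremental clustering (Charikar et al., 2004), and geometric thinning of the past from exponential histograms (Datar et al., 2002). Requesting a point that the learner has left uncovered is the classical paging adversary.

## 4 PROBLEM SETUP

**Solutions and Caches:** Let $(\mathcal S,d)$ be a metric space with a default start $s_0$. Solutions $s_1,\dots,s_T$ arrive in order. A *$k$-cache* is a sequence of index sets with
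$$C_0=\{0\},\qquad C_t\subseteq C_{t-1}\cup\{t\},\qquad 1\le|C_t|\le k .$$
Its cost is $\sum_t\min_{u\in C_{t-1}}d(s_t,s_u)$. Let $\mathrm{OPT}_k$ be the least cost of a $k$-cache. For indices $u,v$ we write $d(u,v)$ for $d(s_u,s_v)$.

**Online Algorithms:** An *online $m$-cache* chooses its set on day $t$ as a function of $s_0,\dots,s_t$. An *online $m$-selector* is more powerful. Before each day it picks any $m$ points of $\mathcal S$, and it pays the distance from the next solution to the nearest one. Our upper bound is achieved by a cache, and our lower bounds apply to selectors.

**Performance Metric:** An algorithm with cost $\mathrm{ALG}$ has ratio $\alpha$ at horizon $T$ if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{OPT}_k$ on every fixed sequence of length at most $T$.

**Comparison with Moving Predictions:** In the benchmark of Blum and Srinivas (2025), $K$ points pay their total movement plus, on each day, the distance from the solution to the nearest of them. Let $\mathrm{TRAJ}_K$ be the least such cost when all points start at $s_0$.

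**Proposition 1.** *We always have $\mathrm{OPT}_k\le2\,\mathrm{TRAJ}_k$. For $1\le K<2^{k-1}$, the quotient $\mathrm{TRAJ}_K/\mathrm{OPT}_k$ can be arbitrarily large.*

## 5 UPPER BOUND

### 5.1 The ACT Algorithm

ACT keeps a clock $\tau$. Let $\tau_u$ be its value when solution $u$ arrives, with $\tau_0=0$. The *age* of $u$ is $a_u=\tau-\tau_u$, whether or not $u$ is still stored. For $a>0$, let $r(a)$ be the largest number $4^j\le a$ with $j\in\mathbb Z$, and let $r(0)=0$. For $x$ in the current cache $X$, define its *neighbours*
$$N(x)=\{y\in X\setminus\{x\}:\ a_y\le a_x,\ \ d(x,y)\le r(a_x)\}.$$

> **Algorithm 1: Age-based Cache Thinning (ACT)**
>
> **Input:** cache size $m$. Start with $X=\{0\}$ and $\tau=0$. On day $t$:
> 1. Pay $\min_{x\in X}d(t,x)$, add $t$ to $X$, and call THIN.
> 2. If $|X|=m+1$, advance $\tau$ to the first value at which some $N(x)$ is nonempty, and call THIN.

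> **Algorithm 2: THIN**
>
> While some $x\in X$ has $N(x)\ne\emptyset$:
> - **Rule 1.** If some $y\in N(x)$ has $a_y\le a_x/2$, evict $x$ in favour of $y$.
> - **Rule 2.** Otherwise, evict every member of $N(x)$ in favour of $x$.

Step 2 is well defined because $r$ is nondecreasing, right-continuous and unbounded. It advances the clock by a positive amount and evicts at least one solution.

Rule 1 lets a recent solution replace an old one nearby. Using it between solutions of similar ages would allow a long chain of replacements, carrying a representative far from the solutions it represents. Rule 2 prevents this.

### 5.2 Competitive Guarantee of ACT

Let $\tau^\star$ be the final value of the clock. The first two lemmas bound the cost in terms of $\tau^\star$.

**Lemma 1.** *At all times, every past solution $u$ is within distance $10a_u$ of a stored solution.*

**Lemma 2.** *The cost of ACT is at most $2\,\mathrm{OPT}_k+10k\tau^\star$.*

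While the clock runs, ACT holds $m+1$ separated solutions, so at least $\Delta$ of them have no offline solution nearby. The next two lemmas charge these to the benchmark in different ways.

**Lemma 3.** $\Delta\,\tau^\star\le(162+32\log_2T)\,\mathrm{OPT}_k$.

**Lemma 4.** $\Delta\,\tau^\star\le96\,m\,\mathrm{OPT}_k$.

Substituting Lemmas 3 and 4 into Lemma 2, and using $\log_2T\ge1$, gives the main guarantee.

**Theorem 1.** *In every metric space, for every $k\le m$ and $T\ge2$, ACT satisfies*
$$\mathrm{ALG}\le\Big(2+2000\,\frac{k}{m-k+1}\min\{m,\log_2T\}\Big)\mathrm{OPT}_k .$$

**Remark 1.** The bound holds for every sequence, so it also holds against an adaptive adversary. We have not optimized the constants.

**Remark 2.** On a single processor, interleaving the $m$ runs multiplies the cost by $m$. Our optimality claims concern the distance to the nearest stored solution, not this total work.

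## 6 LOWER BOUNDS

In this section $c>0$ denotes an absolute constant.

### 6.1 Randomized Algorithms

In the first construction the solution drifts along the line at unit speed. Occasionally it returns to a random earlier position, at a random scale.

**Theorem 2.** *Let $m\ge k$ and $T\ge m^8$. On the real line, every randomized online $m$-selector has ratio at least $c\,(1+kH/m)$.*

**Remark 3.** For $T\ge\max\{m^8,2^m\}$ the bound is $\Omega(k)$. No fixed amount of extra memory removes the factor $k$. In paging, by contrast, $2k$ slots already give a constant ratio.

### 6.2 Deterministic Algorithms with Few Spare Slots

In the second construction, earlier solutions secretly become useless at many scales. The benchmark frees their slots at once. The learner can discover that a solution is useless only by leaving it uncovered, and it pays whenever that guess is wrong.

**Theorem 3.** *Let $k\le m\le2k$ and $T\ge m^8$. On the real line, every deterministic online $m$-selector has ratio at least $c\,kH/(\Delta+\ln H)$.*

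Since $\Delta>m/2$ when $m\ge2k$, the three theorems combine as follows.

**Corollary 1.** *Let $T\ge m^8$. The optimal ratio over all metric spaces is*
$$\Theta\Big(1+\frac{k}{m-k+1}\min\{m,\log T\}\Big)$$
*for deterministic algorithms whenever $\Delta\ge\ln H$, and for randomized algorithms whenever $m\ge2k$.*

**Remark 4.** The condition $\Delta\ge\ln H$ holds as soon as the learner has $\min\{\ln m,\ \ln\log_2T\}$ spare slots. With fewer, ACT is within a factor $O(\log H)$ of the best deterministic ratio.

## 7 CONCLUSION

We determined how much memory an online learner needs to compete with the best offline cache of warm starts. One eviction rule attains the optimal order for all benchmark sizes $k\le m/2$, and the optimal deterministic order for all but logarithmically many of the remaining sizes. Two cases are not settled here. For $\Delta<\ln H$, our deterministic bounds differ by a factor of at most $O(\log H)$. For $m=(1+o(1))k$, we do not determine how much randomization helps.

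---

# Supplementary Material

## 8 Proof of Proposition 1

Given $K$ trajectories, assign each day to the nearest one. Give each trajectory a server that starts at $s_0$ and jumps to the solutions assigned to it. By the triangle inequality, each jump is at most the intervening movement of the trajectory plus the distances paid on the two days. So $K$ servers can visit all solutions at cost at most $2\,\mathrm{TRAJ}_K$. Their positions form a $K$-cache, which proves the first claim.

For the second claim, fix $n\ge2$ and take the leaves of a complete binary tree of height $k-1$. Two distinct leaves are at distance $n^j$ if their lowest common ancestor has height $j$. Let $s_0$ be any leaf.

Define a sequence $\sigma_j$ on each subtree of height $j$. The sequence $\sigma_0$ requests the leaf once. The sequence $\sigma_j$ has $n$ rounds, each of which runs $\sigma_{j-1}$ on the left half and then on the right half.

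*The cache.* Let $c_j$ be the cost of serving $\sigma_j$ with $j+1$ slots, starting and ending with some point of the subtree stored. Keep one point of the idle half, and use $j$ slots in the active half. The first request to the initially empty half costs $n^j$. Hence $c_0=0$ and $c_j\le n^j+2nc_{j-1}$, so $c_j\le2^jn^j$.

*The servers.* Let $b_j$ be the least server cost of $\sigma_j$ when the subtree starts with fewer than $2^j$ servers and none enters it. Then $b_0=\infty$. In each round, either a server enters one of the halves, at cost at least $n^j$, or some half has fewer than $2^{j-1}$ servers and receives none. Hence $b_j\ge n\min\{n^j,b_{j-1}\}$, so $b_j\ge n^{j+1}$.

For $K<2^{k-1}$, the sequence $\sigma_{k-1}$ therefore has $\mathrm{TRAJ}_K/\mathrm{OPT}_k\ge n/2^k$. Let $n\to\infty$. ∎

## 9 Proof of Lemma 1

Each solution initially represents itself. When a solution is evicted in favour of another, the latter takes over everything it represented.

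Let $\rho_x$ be the age of $x$ when Rule 2 was last applied in its favour, or $0$ if this has not happened. We show that whenever $x$ represents $u$,
$$d(u,x)\le10(a_u-a_x)+8\rho_x. \tag{1}$$
This implies the lemma, since $\rho_x\le a_x$. Inequality (1) holds on insertion, and advancing the clock does not change it. It remains to check evictions.

**Calls to THIN in Step 1.** All neighbour sets were empty before the insertion. So every neighbouring pair involves the new solution, whose age is $0$. Thus only Rule 1 applies, with $a_y=0$. If $x$ represented $u$, then
$$d(u,y)\le10(a_u-a_x)+8a_x+a_x\le10(a_u-a_y).$$

**Calls to THIN in Step 2.** If $N(x)\ne\emptyset$, then $r(a_x)$ has just jumped, so $r:=a_x$ is a power of $4$. We claim that $\rho_z\le r/4$ for every $z\in N(x)\cup\{x\}$.

Indeed, $\rho_z$ is zero or a power of $4$, and $\rho_z\le a_z\le r$. If $\rho_z=r$, then $a_z=r$ and Rule 2 was applied in favour of $z$ earlier in this same call. This left $N(z)$ empty, which is impossible for $z=x$. It is also impossible for $z\in N(x)$, since equal ages would give $x\in N(z)$.

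Under Rule 1 we have $a_y\le r/2$. If $x$ represented $u$, then
$$d(u,y)\le10(a_u-r)+2r+r\le10(a_u-a_y).$$

Under Rule 2, every $y\in N(x)$ has $a_y>r/2$, and $\rho_x$ increases to $r$. If $y$ represented $u$, then
$$d(u,x)\le10(a_u-r/2)+2r+r=10(a_u-a_x)+8r .$$
So (1) is preserved in every case. ∎

## 10 Proof of Lemma 2

The following notation is also used in Sections 11 and 12. Fix an optimal $k$-cache $(C_t)$. Let $p(t)\in C_{t-1}$ be the *parent* that serves day $t$. Put $\delta_t=d(t,p(t))$ and $V=\sum_t\delta_t=\mathrm{OPT}_k$. The edges $\{t,p(t)\}$ form a tree $\mathcal T$ of total length $V$, rooted at $0$.

Put $\tau_{T+1}=\tau^\star$. For $\tau\in[0,\tau^\star)$, let $t(\tau)$ be the day with $\tau_{t(\tau)}\le\tau<\tau_{t(\tau)+1}$. A cache never readmits an index, so
$$p(u)\in C_t\quad\text{whenever}\quad p(u)\le t<u. \tag{2}$$

Let $u(t)$ be the most recent earlier child of $p(t)$, or $p(t)$ itself if there is none. By Lemma 1, the cost of ACT on day $t$ is at most
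$$d(t,u(t))+10(\tau_t-\tau_{u(t)}).$$

The first term is $\delta_t$ if $u(t)=p(t)$, and at most $\delta_t+\delta_{u(t)}$ otherwise. Each day is the preceding sibling of at most one day, so these terms sum to at most $2V$.

For a fixed parent $p$, the intervals $[\tau_{u(t)},\tau_t)$ of its children are disjoint. By (2), $p\in C_{t(\tau)}$ for every $\tau$ in these intervals. Each clock value therefore lies in at most $k$ intervals, and their lengths sum to at most $k\tau^\star$. ∎

## 11 Proof of Lemma 3

**Orphans.** At each $\tau\in[0,\tau^\star)$, consider the cache of ACT as the clock advances from $\tau$. It holds $m+1$ solutions, all with empty neighbour sets. Any two of them satisfy
$$d(x,y)>\max\{a_x,a_y\}/4. \tag{3}$$
Hence the closed balls $B_x$ with centre $s_x$ and radius $a_x/8$ are disjoint. Call $x$ an *orphan* at $\tau$ if $B_x$ contains no solution of $C_{t(\tau)}$. The number $O(\tau)$ of orphans satisfies
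$$O(\tau)\ge m+1-k=\Delta. \tag{4}$$
It suffices to bound $\int O(\tau)\,d\tau$.

**Extreme ages.** All solutions are within distance $V$ of each other, so an orphan has age less than $8V$. In particular, $V=0$ forces $\tau^\star=0$, and we may assume $V>0$. Orphans of age less than $V/T$ contribute at most $(T+1)V/T\le2V$ to the integral.

**One scale.** Fix $\rho>0$ and consider orphans with age in $[\rho,2\rho)$. Give each vertex of $\mathcal T$ its weighted depth. Take a randomly shifted grid of width $\rho/16$ on the depth axis, and cut each edge whose endpoints fall in different cells.

The expected number of cuts is at most $16V/\rho$. So some shift partitions $\mathcal T$ into at most $1+16V/\rho$ connected pieces. Each vertex is within $\rho/16$ of the top of its piece, so each piece has diameter at most $\rho/8$.

Let $Q$ be a piece, and let $t_Q$ be its largest index. Suppose $x\in Q$ is an orphan at $\tau$ with age in $[\rho,2\rho)$. Then $B_x$ contains all of $Q$.

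If $t(\tau)<t_Q$, the path from $t_Q$ to the top of $Q$ has an edge with $p(u)\le t(\tau)<u$. By (2), this contradicts $x$ being an orphan. Therefore
$$\tau_{t_Q}\le\tau<\tau_x+2\rho\le\tau_{t_Q}+2\rho .$$
By (3), $Q$ contains at most one such orphan at a time. This scale thus contributes at most $2\rho(1+16V/\rho)=2\rho+32V$.

**Total.** The scales $\rho=2^jV/T<8V$ with $j\ge0$ number at most $\log_2T+4$, and their values sum to less than $16V$. Hence
$$\Delta\tau^\star\le2V+32V+32V(\log_2T+4)=(162+32\log_2T)V.\qquad∎$$

## 12 Proof of Lemma 4

**Quiet times.** Let $\Lambda=1+2k/\Delta$. Call $\tau\in[0,\tau^\star)$ *quiet* if
$$\sum_{t:\ \tau_t\in[\tau-b,\tau]}\delta_t\le\frac{b}{8\Lambda}\qquad\text{for every }b>0 .$$

We use the Hardy–Littlewood maximal inequality on the line. It states that, for a finite measure $\mu$ and $\lambda>0$, the points lying in some interval $I$ with $\mu(I)>\lambda|I|$ have Lebesgue measure at most $2\mu(\mathbb R)/\lambda$. Hence the times that are not quiet have measure at most $16\Lambda V$. We will show that the quiet times have measure at most $\tau^\star/2$.

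**Decomposing the offline memory.** Form a layered tree whose layer $t$ has a vertex $(u,t)$, located at $s_u$, for each $u\in C_t$. For $t\ge1$, the predecessor of $(u,t)$ is $(u,t-1)$ if $u<t$, and $(p(t),t-1)$ if $u=t$.

At each non-leaf vertex, select one child whose subtree reaches the latest layer. The selected edges partition the vertices into paths. The path through any vertex ends at a latest descendant of that vertex.

For a path $P$ occupying layers $t',\dots,t''$, define its end time $e_P=\tau_{t''+1}$ and its duration $D_P=e_P-\tau_{t'}$. Each layer has at most $k$ vertices, so
$$\sum_PD_P\le k\tau^\star. \tag{5}$$

**Charging an orphan to a path.** Let $x$ be an orphan of age $a>0$ at a quiet time $\tau$. Age zero occurs at only finitely many clock values and can be ignored.

By quietness, the edges of $\mathcal T$ created at clock values in $[\tau-\Lambda a,\tau]$ have total length at most $a/8$. If $\tau-\Lambda a<0$, all solutions seen so far would lie in $B_x$, which is impossible for an orphan. So $t_0=t(\tau-\Lambda a)$ is defined, and $t_0<x\le t(\tau)$.

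Let $v$ be the ancestor of $(p(x),x-1)$ in layer $t_0$, possibly that vertex itself. Every descendant of $v$ in a layer up to $t(\tau)$ is joined to $x$ in $\mathcal T$ by edges created on days $t_0+1,\dots,t(\tau)$. All these descendants are therefore located in $B_x$.

Since $x$ is an orphan, $v$ has no descendant in layer $t(\tau)$. It does have one in layer $x-1$. The path $P$ through $v$ consequently ends at a vertex located in $B_x$, and
$$\tau-a\le e_P\le\tau,\qquad D_P\ge(\tau-a)-(\tau-\Lambda a)=(\Lambda-1)a .$$
Charge $x$ to $P$ at time $\tau$.

**Summing the charges.** The balls $B_x$ are disjoint, so different orphans at the same time charge different paths. A path $P$ can be charged only during $[e_P,\ e_P+D_P/(\Lambda-1)]$. By (4) and (5),
$$\Delta\cdot|\{\text{quiet times}\}|\le\sum_P\frac{D_P}{\Lambda-1}\le\frac{k\tau^\star}{\Lambda-1}=\frac{\Delta\tau^\star}2 .$$
Hence $\tau^\star\le32\Lambda V$. Finally, $\Lambda\Delta=m+k+1\le3m$. ∎

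## 13 Proof of Theorem 2

Every selector has ratio at least $1$, as one sees by sending $s_1$ to infinity. This settles the cases $k=1$ and $T<2^{20}$, in which $kH/m\le20$. Otherwise put
$$L=\lfloor\tfrac12\log_2T\rfloor,\qquad l_0=\lceil\log_2(9m)\rceil,\qquad S=2^{l_0+L+2},\qquad q=\frac{k-1}{4L}.$$
The *levels* are $l=l_0+1,\dots,l_0+L$.

**The sequence.** Let $s_0=0$, and draw independent integers $A_1,\dots,A_S$ with
$$\Pr(A_i=a)=q4^{-l}\qquad\text{for each level }l\text{ and each integer }2^l\le a<2^{l+1}.$$
These probabilities sum to at most $q2^{-l_0}\le1$. With the remaining probability, $A_i=0$.

In step $i$, first request the point $i$, called the *head*. Then, if $0<A_i<i$, request $i-A_i$, called a *recall*. The sequence has length at most $2S\le144\,m\,2^L\le T$.

**Offline cost.** Associate with a recall in step $i$ the interval $[i-A_i,i]$. Accept the recall if its left endpoint lies in at most $k-2$ other such intervals. No step lies in more than $k-1$ accepted intervals, as one sees by considering the one that starts last. So a $k$-cache can hold the head and serve all accepted recalls at no cost. A rejected recall costs at most $A_i$.

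Put $\mu=2qL=(k-1)/2$. Then $\mathbb E[(A_i+1)\mathbf 1\{A_i>0\}]\le\mu$. Given $A_i$, the number of other intervals containing $i-A_i$ is a sum of independent indicators with mean at most $\mu$. By Chebyshev's inequality, it reaches $k-1=2\mu$ with probability at most $1/\mu$.

Rejected recalls therefore cost at most $1$ per step in expectation. Each head costs at most $1$, so $\mathbb E[\mathrm{OPT}_k]\le2S$.

**Online cost.** Fix $i>S/2$. The set $X$ chosen after the head of step $i$ is independent of $A_i$. At level $l$, the recall is uniform on a window of $2^l$ consecutive integers. Let $m_l$ count the points of $X$ in the convex hull of this window. The hulls are disjoint, so $\sum_lm_l\le m$.

Put $g=2^l/(6(m_l+2))\ge1$. At most $3g(m_l+2)=2^l/2$ integers are closer than $g$ to one of these $m_l$ points or to an endpoint of the window. The mean distance from the window to $X$ is thus at least $g/2$. By Cauchy–Schwarz, the expected recall cost in step $i$ is at least
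$$\sum_lq2^{-l}\frac{2^l}{12(m_l+2)}\ge\frac{qL^2}{12(m+2L)} .$$

Summing over the last $S/2$ steps gives
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}_k]}\ge\frac{(k-1)L}{192(m+2L)}=\Omega(kH/m).$$
Some fixed sequence attains at least this ratio. ∎

## 14 Proof of Theorem 3

**Parameters.** For $m<4$ the claim follows from Theorem 2. Otherwise $H\ge4$, and we set
$$L=\lfloor H/4\rfloor,\qquad n=\lfloor m/(4L)\rfloor,\qquad N=nL\in[m/8,m/4],\qquad E=\Delta+\ln L .$$
Let $\gamma$ be the integer power of $2$ in $[650E/N,\ 1300E/N)$.

If $\gamma>1/8$, then $E=\Omega(m)$, and the claim again follows from Theorem 2. So assume $\gamma\le1/8$, which gives $N\ge5200E\ge5200\Delta$.

Let $l_0=\lceil\log_2m\rceil$. For the levels $l=l_0+1,\dots,l_0+L$, define $P_l=n2^{l+1}$ and $w_l=\gamma P_l$. Each $w_l$ is an integer because $\gamma>1/m$ is a power of $2$. Finally, put
$$S=16P_{l_0+L},\qquad R=L/\gamma,\qquad\eta=1/(2m).$$

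**Markers.** We start at $s_0=0$ and use steps $i=1,\dots,S$. A positive integer $y$ is a *marker of level $l$* if it is an odd multiple of $2^l$. In step $i$ it is *present* if $0\le i-y<2P_l$, and *mature* if $P_l\le i-y<2P_l$.

At most $2N$ markers are present and at most $N$ are mature. Exactly $N$ are mature once $i\ge S/8$.

A mature marker of level $l$ is at distance at least $2^{l-1}$ from every other present marker and from $[i,\infty)$. Indeed, markers of level at least $l-1$ are multiples of $2^{l-1}$, and present markers of lower levels lie within $P_l/2$ of $i$.

At the start of each step, every mature marker of level $l$ tosses an independent hidden coin with success probability $1/(8P_l)$. It is *dead* once any of its coins has succeeded, and alive otherwise. The adversary inspects these coins only when it *probes* the marker, and it *discards* a marker that it finds dead. A mature, undiscarded marker is *stale* if it has at least $w_l$ uninspected coins.

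**The adversary.** Step $i$ begins with a request for the head $i$. If at most $N/8$ markers are stale, the step ends.

Otherwise, form a set $Y$ of exactly $m+1$ points. It consists of the head, all present undiscarded markers, and as many *fillers* $i+\eta,\ i+2\eta,\dots$ as needed. There are between $m/2$ and $m$ fillers. Request them once each, in order.

Now repeat the following loop. It continues while more than $N/8$ markers are stale and the learner has paid less than $R$ on the *hole requests* of this step.

1. Find $y\in Y$ whose distance to the learner's current set is at least half its distance to $Y\setminus\{y\}$. Such a point exists because the corresponding $m+1$ open balls are disjoint.
2. If $y$ is a marker, probe it. If it is dead, discard it, replace it in $Y$ by the next filler, and request that filler.
3. If $y$ was not discarded, request $y$. This is a hole request.

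Each hole request costs the learner at least $\eta/2$, so a step has at most $2R/\eta+1\le3R/\eta$ of them. Since $R\le LN/650$, a step has at most $m^3$ requests in all. Also $S\le16m^22^L$. The sequence therefore has length at most $16m^52^L\le m^6T^{1/4}\le T$.

**Online cost.** Count the pairs consisting of a step and a marker that is mature in that step. There are at least $7NS/8$ pairs. At the end of its step, each pair belongs to at least one of four types.

- *The marker has been discarded.* A marker is dead with probability at most $1/8$, so the expected number of these pairs is at most $NS/8$.
- *The marker is in its first $w_l$ mature steps.* These pairs number at most $\sum_lw_lS/2^{l+1}=\gamma NS\le NS/8$.
- *The marker is stale.* A step ends with at most $N/8$ stale markers unless the learner paid at least $R$ in it. So there are at most $NS/8+(N/R)\,\mathrm{ALG}$ such pairs.
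- *The marker was requested, while mature, within the last $w_l$ steps.* That request cost at least $2^{l-2}$ and accounts for at most $w_l=8(N/R)2^{l-2}$ pairs. So there are at most $8(N/R)\,\mathrm{ALG}$ such pairs.

Taking expectations gives $NS/2\le9(N/R)\,\mathbb E[\mathrm{ALG}]$, that is,
$$\mathbb E[\mathrm{ALG}]\ge RS/18. \tag{6}$$

**Offline cost.** Call a step *bad* if its loop runs and $Y$ contains fewer than $\Delta$ dead markers at the end.

Each iteration removes at most one stale marker. So if the loop runs, more than $N/8-1\ge N/9$ stale markers remain. Condition on everything the adversary has observed through the end of the step. This determines the remaining stale markers, and their uninspected coins are still independent. Each of these markers is dead with probability at least
$$1-\big(1-\tfrac1{8P_l}\big)^{w_l}\ge1-e^{-\gamma/8}\ge\gamma/9 .$$
Their expected number of deaths is therefore at least $\gamma N/81\ge8E$. A sum of independent indicators with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence a step is bad with probability at most $e^{-E}\le1/L$.

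The offline cache knows the coins. It always stores the head and all present, alive markers, admitting each marker when it is the head. These need at most $2N+1\le k$ slots. Dead markers are never requested. It handles the fillers as follows.

- In a step that is not bad, it stores all fillers, if there are any. The set of alive markers is fixed during the step and the number of fillers only grows, so this uses at most $m+1-\Delta=k$ slots.
- In a bad step, it omits the $\Delta$ even-numbered fillers with the fewest hole requests, and again uses at most $k$ slots. There are at least $m/5$ even-numbered fillers. Each request to an omitted filler costs at most $\eta$, because its predecessor is stored.

In a bad step, the hole requests therefore cost the offline cache at most
$$\eta\cdot\frac{5\Delta}m\cdot\frac{3R}\eta=\frac{15\Delta R}m\le L .$$
In other steps they cost nothing. In every step, the head costs at most $1$, and the first requests to the fillers cost at most $2\eta m=1$ in total. Thus
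$$\mathbb E[\mathrm{OPT}_k]\le3S. \tag{7}$$

**The ratio.** By (6) and (7), some outcome of the coins gives a sequence with
$$\frac{\mathrm{ALG}}{\mathrm{OPT}_k}\ge\frac R{54}\ge\frac{LN}{54\cdot1300\,E}=\Omega\Big(\frac{kH}{\Delta+\ln H}\Big).$$
The learner is deterministic, so it pays the same cost when this sequence is fixed in advance. ∎
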